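# A Distributed Experts Algorithm with Optimal Regret and Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the distributed experts problem of Kanade, Liu and Radunović, each of $T$ predictions is made at one of $k$ sites, which talk only through a coordinator. With $n$ experts, the regret is $\sqrt{kT\ln n/2}$ without communication and $\sqrt{T\ln n/2}$ with $O(T)$ messages. The optimal trade-off between these extremes was left open in 2012. We determine it for oblivious adversaries, up to a factor polylogarithmic in $T$, and find that it is a threshold. Our protocol, DTC-Hedge, has regret $(1+\varepsilon)\sqrt{T\ln n/2}$ and sends $\tilde O(\varepsilon^{-1}\sqrt{kT\ln n})$ messages. Conversely, a protocol with $o(\min\{T,\sqrt{kT\ln n}\})$ messages has regret of the same order as one with none. The protocol compensates an uncommitted residual twice, an idea taken from quantized training of generative adversarial networks. The second compensation earns extra payoff on the inputs that are expensive to track, and the protocol spends this payoff on lowering its learning rate.

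## 1 Introduction

Prediction with expert advice [3] is the basic model of adversarial online learning. When a service runs on many machines, each query is answered by the machine that receives it, and only that machine sees the outcome. Kanade, Liu and Radunović [1] formalized this as the *site prediction model*. If the $k$ sites learn separately, the regret is $\sqrt k$ times that of a single learner. If they consult a coordinator in every round, the loss disappears, but the number of messages is linear in the horizon $T$.

The best intermediate guarantee known to us is still that of [1]. For $\gamma\in(0,1/5)$, it gives regret $O(\sqrt{k^{5(1+\gamma)/6}T})$ with $O(T/k^\gamma)$ messages. The communication remains linear in $T$, and the regret remains a power of $k$ above the optimum. Simulating the centralized algorithm more cleverly cannot give the optimal answer either. We show that reproducing the distributions of Hedge takes $\Omega(\min\{T,k\sqrt T\})$ messages.

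In this paper we change the algorithm that is simulated. The starting point is the DQGAN method of Chen, Yang, Shen and Pang [2], which uses each error-feedback residual twice: in the update, and in an optimistic lookahead point. We apply this principle to payoffs that the system has not yet committed, and call the result Distributed Twice-Compensated Hedge (DTC-Hedge). There are three contributions.

- We give a form of Hedge whose regret bound has a negative term. This term measures the movement of its distribution on all time scales up to $k$, and the same quantity controls the cost of keeping the sites informed.
- We obtain a protocol with expected regret $(1+\varepsilon)\sqrt{T\ln n/2}$ that always sends $O(\varepsilon^{-1}\sqrt{kT\ln n}\,\log^2(2T)\log^2(2k))$ messages.
- We prove that, for every protocol, regret plus expected communication is at least $\frac18\min\{T,\sqrt{kT\ln n}\}$ on some input. This locates the threshold for all $k$, $n$ and $T$, including exponentially many experts.

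Section 2 fixes notation and reviews earlier work. Section 3 presents the protocol and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the appendices.

## 2 Notations and Related Work

### 2.1 Prediction with Expert Advice

There are $n\ge2$ experts, and round $t$ has a payoff vector $p_t\in[0,1]^n$. Let $G_t=\sum_{s<t}p_s$. If expert $a_t$ is played in round $t$, the regret is
$$R=\max_a G_{T+1}(a)-\mathbb E\sum_{t=1}^Tp_t(a_t).$$

For a temperature (inverse learning rate) $b>0$, define
$$\Phi_b(z)=b\ln\Big(\frac1n\sum_a e^{z(a)/b}\Big),\qquad x_b(z)=\nabla\Phi_b(z).$$
Then $x_b(z)$ is a probability vector, $\Phi_b(0)=0$, and $\Phi_b(z)\ge\max_az(a)-b\ln n$. By the power mean inequality, $\Phi_b(z)$ is nonincreasing in $b$.

Hedge draws $a_t$ from $x_b(G_t)$ and satisfies [3, Theorem 2.2]
$$R\le b\ln n+\frac{T}{8b}.\tag{1}$$
The best $b$ gives $\sqrt{T\ln n/2}$, which is asymptotically optimal, including the constant [3, Theorem 3.7].

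Perturbed-leader algorithms can reuse their noise so that they rarely switch experts [4]. Regret $O(\sqrt T)$ nevertheless requires $\Omega(\sqrt T)$ switches [5], and announcing a switch to all sites costs $k$ messages.

### 2.2 The Site Prediction Model

In round $t$ one site $s_t\in\{1,\dots,k\}$ is active. It chooses $a_t$ and then observes $p_t$. Messages may be exchanged before and after the choice. Each message travels between the coordinator and one site, so a broadcast counts as $k$ messages. We write $C$ for the total number of messages.

The *full-communication protocol* runs Hedge at the coordinator. It uses a request, a reply and a report in each round, so $C=3T$. The algorithm of [1] alternates between such fully synchronized phases and phases in which all sites play a fixed expert. Our protocol also has these two modes.

Other distributed models let the coordinator predict [1], aggregate losses held by all servers [6, 7], or give free feedback to neighbours in a graph [8]. These do not charge for delivering a decision to the site that needs it, which is the main cost here.

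### 2.3 Optimism and Error Feedback

Error feedback [9, 10] stores the part of an update that was not transmitted and adds it back later. The stored state plus the residual then follows an exact recursion. DQGAN [2] also inserts the residual into the lookahead point of optimistic mirror descent. A related correction of the query point appears in [11]. We borrow this double use of the residual, but no theorem from either paper.

Negative movement terms are familiar from optimistic learning [12, 13], and recency-weighted predictors are known to profit from trends [14]. Here such a term is obtained on many time scales at once and is used to pay for communication.

### 2.4 Distributed Tracking

Random sampling saves a factor $\sqrt k$ in tracking a distributed counter [15]. For non-monotone counters, the sampling rate can be adapted to the distance from zero [16]. We use both ideas to monitor the margin of a perturbed leader. Predictions in different rounds are coupled through shared exponential variables, as in consistent sampling [17].

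## 3 The Proposed Method

### 3.1 DTC-Hedge Algorithm

Fix $\varepsilon\in(0,1]$. Let $B$ be the power of two in $[k,2k)$, and put
$$H=1+\log_2B,\qquad N=\big\lceil\sqrt{T/B}\,\big\rceil,\qquad b_1=\sqrt{\frac{T}{8\ln n}},$$
$$\ell=72+144\ln T,\quad L=2+\log_2T,\quad \Gamma=75(8+\ell)LH\sqrt{\ln n},\quad Q=\frac{16\,\Gamma NB}{\varepsilon}.$$

If $T<8B\ln n$ or $\varepsilon<1/T$, we use the full-communication protocol. From now on assume that neither holds. Then $T\ge5$, $b_1\ge\sqrt B$, $N\le T$ and $T\le N^2B\le4T$.

Time is divided into $N$ *stages*, each made of $N$ *blocks* of $B$ rounds. In the analysis, the rounds after $T$ are assigned to site 1 and have zero payoff. This padding preserves the regret and can only add messages.

**Scores.** Consider a block with first round $\tau$. Its dyadic subintervals form a binary tree with depths $0,\dots,H-1$, whose leaves are single rounds. Let $\Delta_I=\sum_{s\in I}p_s$, and let $c_j=1+\varepsilon j/H$ for $0\le j\le H$. The root has score $G_\tau$. If a node $I$ of depth $j$ has left child $I'$ and right child $I''$, set
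$$z_{I'}=z_I,\qquad z_{I''}=z_I+c_{j+1}\Delta_{I'}.\tag{2}$$
The score $z_t$ of round $t$ is the score of its leaf.

To interpret (2), split $[\tau,t)$ into maximal dyadic intervals $I_j$, with at most one at each depth $j$. The residual $e_t=\sum_j\Delta_{I_j}$ is the payoff not yet included in $G_\tau$, and
$$z_t=G_\tau+e_t+\varepsilon\sum_j\frac jH\,\Delta_{I_j}.$$
The first compensation restores the exact total $G_t$. The second adds the residual again as an optimistic prediction, with more weight on its recent parts. Equivalently,
$$z_t=\sum_{s<t}c(s,t)\,p_s,$$
where $c(s,t)\in[1,2]$ depends only on the round numbers, and equals $1$ when $s$ lies in an earlier block than $t$.

**Leaders.** In a stage with temperature $b$, the coordinator draws independent $\mathrm{Exp}(1)$ variables $\xi_1,\dots,\xi_n$. Define
$$x_t=x_b(z_t),\qquad Y_t(a)=z_t(a)-b\ln\xi_a,\qquad A_t=\arg\max_aY_t(a).$$
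The protocol tries to make the active site play the leader $A_t$.

> **Algorithm 1 (DTC-Hedge).** For $r=1,\dots,N$:
>
> 1. The coordinator draws fresh variables $\xi$ and uses temperature $b_r$.
> 2. Epochs (Algorithm 2) are run until stage $r$ ends. Let $C_r$ be the number of messages they use.
> 3. The coordinator sets $b_{r+1}=b_r(1+C_r/Q)$.
> 4. If $b_{r+1}\ge2\sqrt k\,b_1$, the coordinator notifies all sites and the loop ends. Each site then runs a fresh copy of Hedge with temperature $b_1/\sqrt k$ on its own remaining rounds, without communication.

### 3.2 Coding Strategy

The sites receive only a quantized description of $Y_t$. Let $g_t$ be the gap between its largest and second largest entries. Put $D_i=2^i\sqrt B$, and let $J\ge0$ be the largest index with $D_J\le b$. Every stage has $b<2\sqrt k\,b_1$, so $2^J\le\sqrt T$ and $J+2\le L$.

The *level* of round $t$ is $\bot$ if $g_t\le D_0$. Otherwise it is the largest $i\le J$ with $g_t>D_i$. The *label* of round $t$ is the pair consisting of its leader and its level.

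In an *open* round, the active site requests $A_t$, receives it, plays it and reports $p_t$.

> **Algorithm 2 (one epoch, starting at the first round $\sigma$ of a block).**
>
> 1. The coordinator collects every site's total payoff vector and computes $z_\sigma=G_\sigma$. It broadcasts the label $(a,i)$ of round $\sigma$.
> 2. If $i=\bot$, all rounds of this block are open, and the epoch ends with the block.
> 3. Otherwise the epoch is planned to last $2^i$ blocks, truncated at the end of the stage. In each round $s$, the active site plays $a$. It reports $(s,p_s)$ independently with probability $q_i=\min\{1,2^{-i}\ell\}$.
> 4. Before each round $t$ of step 3, the coordinator computes
> $$\hat Y_t=Y_\sigma+\frac1{q_i}\sum_{\sigma\le s<t,\ s\text{ reported}}c(s,t)\,p_s.$$
> It raises an *alarm* if $\hat Y_t(a')\ge\hat Y_t(a)-D_i/2$ for some $a'\ne a$.
> 5. On an alarm, the coordinator polls all sites. Each sends its total before the current block and its pairs $(s,p_s)$ from the current block. Round $t$ and the rest of the block are open, and the epoch ends with that block.

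The cost of this scheme depends on how far the distributions move. For a node $I$ of depth $j$, define
$$K_I=\mathrm{KL}\big(x_b(z_I+c_j\Delta_I)\,\big\|\,x_b(z_I)\big).$$
The *movement* $K$ of a block or stage is the sum of $K_I$ over all its nodes. It depends only on the payoffs and on $b$.

**Theorem 1.** *Fix the payoffs and the temperature $b$ of a stage. Over the draw of $\xi$:*

1. *$A_t$ has law $x_t$, and $\Pr(g_t\le g)\le g/b$ for all $g\ge0$.*
2. *$\mathbb E\sum_a\exp\big(-2(Y_t(A_t)-Y_t(a))/b\big)\le2$.*
3. *For a block with first round $\tau$ and movement $K$, the label is non-constant on $\{\tau,\dots,\tau+B\}$ with probability at most $120L\sqrt{HK}$. Here round $\tau+B$ is labelled using the same $b$ and $\xi$.*

These properties give the cost and accuracy of a stage.

**Theorem 2.** *Consider a stage $r$ that is run, with movement $K_r$. Let $\mathbb E_r$ denote expectation given the earlier stages. Then $C_r\le9NB$ always, and*
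$$\mathbb E_r\,\#\{t\text{ in stage }r:\ a_t\ne A_t\}\le T^{-3},\qquad \mathbb E_rC_r\le\Gamma B\Big(1+\frac{NK_r}{H\ln n}\Big).$$

### 3.3 Regret and Communication Analysis

All our upper bounds use the following assumptions.

**Assumption 1 (Oblivious adversary).** The sequence $(s_t,p_t)_{t\le T}$ is arbitrary but fixed in advance.

**Assumption 2 (Round counter).** All parties know $k$, $n$, $T$ and the current round number.

**Assumption 3 (Message size).** A message can hold $O(n)$ numbers, such as one payoff vector.

For binary payoffs, our messages have $O(n\log T)$ bits.

The key lemma shows that the second compensation turns movement into payoff.

**Lemma 1.** *Consider a block with first round $\tau$, temperature $b$, movement $K$, and $T'$ rounds that are not padding. Then*
$$\sum_{t=\tau}^{\tau+B-1}\langle x_t,p_t\rangle\ \ge\ \Phi_b(G_{\tau+B})-\Phi_b(G_\tau)-\frac{(1+\varepsilon)T'}{8b}+\frac{\varepsilon b}{4H}K.$$

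By Theorem 2, a stage with high expected communication has large movement. By Lemma 1, it therefore earns a surplus, which pays for the temperature increase in Algorithm 1. Once the temperature has grown by a factor $2\sqrt k$, the surplus also pays for letting the sites learn alone. This leads to the main result.

**Theorem 3.** *Under Assumptions 1–3, for all $k,T\ge1$, $n\ge2$ and $\varepsilon\in(0,1]$, DTC-Hedge satisfies*
$$R\le(1+\varepsilon)\sqrt{\frac{T\ln n}{2}}.$$
*In every execution it sends*
$$C=O\Big(\varepsilon^{-1}\sqrt{kT\ln n}\,\log^2(2T)\log^2(2k)\Big)$$
*messages, with an absolute implied constant.*

## 4 Lower Bounds and Comparison

The lower bounds allow messages of unlimited size and shared randomness. Let
$$R_0=\min\{T,\sqrt{kT\ln n}\}.$$
By (1), regret at most $R_0$ is achievable without communication.

**Theorem 4.** *For every protocol, some fixed input has $R+\mathbb EC\ge R_0/8$. As $T/k\to\infty$ and then $n\to\infty$, the right side can be replaced by $(1-o(1))\sqrt{kT\ln n/2}$.*

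Thus a budget of $R_0/16$ messages leaves the minimax regret at $\Theta(R_0)$. A budget of $R_0\cdot\mathrm{polylog}(T)$ brings it down to the centralized order. This follows from Theorem 3 when $R_0<T$, and from full communication when $R_0=T$.

The threshold cannot be reached by simulating ordinary Hedge.

**Theorem 5.** *Let $n=2$ and $2\le k\le T/2$. Suppose that a protocol's prediction $a_t$ has law $x_b(G_t)$ in every round of every input. Then $\mathbb EC=\Omega(T\min\{1,k/b\})$ on some input.*

The table compares these bounds for $n=2$ and $2\le k\le T/2$. We report no experiments.

| Method | Regret | Messages |
|---|---|---|
| Independent sites | $O(\sqrt{kT})$ | $0$ |
| Full communication | $O(\sqrt T)$ | $O(T)$ |
| Kanade et al. [1], $0<\gamma<1/5$ | $O(\sqrt{k^{5(1+\gamma)/6}T})$ | $O(T/k^\gamma)$ |
| Any exact simulation of tuned Hedge | $O(\sqrt T)$ | $\Omega(\min\{T,k\sqrt T\})$ |
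| **DTC-Hedge** | $O(\sqrt T)$ | $\tilde O(\sqrt{kT})$ |
| Any protocol | at most $R_0/16$ | $\Omega(\sqrt{kT})$ |

## 5 Conclusion

Against an oblivious adversary, the trade-off in the site prediction model is a threshold at about $\min\{T,\sqrt{kT\ln n}\}$ messages. Below it, communication does not improve the order of the regret. Above it, the sites match a centralized learner. The upper bound rests on compensating the residual twice, so that the inputs that force communication also yield extra payoff.

A polylogarithmic window around the threshold remains. Our regret bound holds in expectation, and the protocol relies on a shared round counter. Removing the counter and determining the cost in bits for large $n$ are left open.

## A The Proof of Theorem 1 and Theorem 2

### A.1 Proof of Theorem 1

Ties have probability zero and are ignored. Define the margin $M_t(a)=Y_t(a)-\max_{a'\ne a}Y_t(a')$. For real $g$ and $\kappa=e^{g/b}$,
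$$M_t(a)>g\iff \xi_{a'}>\kappa\,\xi_a\frac{x_t(a')}{x_t(a)}\quad\text{for all }a'\ne a.\tag{3}$$
Conditioning on $\xi_a$ shows that, for nonnegative numbers $v_{a'}$,
$$\Pr\big(\xi_{a'}>v_{a'}\xi_a\text{ for all }a'\ne a\big)=\frac1{1+\sum_{a'\ne a}v_{a'}}.\tag{4}$$
Consequently,
$$\Pr(M_t(a)>g)=\frac{x_t(a)}{x_t(a)+e^{g/b}(1-x_t(a))}.\tag{5}$$

**Part 1.** Taking $g=0$ in (5) gives the law of $A_t$. For $g\ge0$, the events in (5) are disjoint over $a$, and each denominator is at most $e^{g/b}$. Hence $\Pr(g_t>g)\ge e^{-g/b}\ge1-g/b$.

**Part 2.** Let $d_a=Y_t(A_t)-Y_t(a)$. For $g>0$, equation (5) gives
$$\Pr(d_a<g)=\Pr(M_t(a)>-g)\le e^{g/b}x_t(a).$$
Therefore
$$\mathbb Ee^{-2d_a/b}=\int_0^\infty\frac2b\,e^{-2g/b}\Pr(d_a<g)\,dg\le2x_t(a).$$
Summing over $a$ proves the claim.

**Part 3.** Let $S=\{\tau,\dots,\tau+B\}$ and
$$m_a=\max_{t\in S}\big|\sqrt{x_t(a)}-\sqrt{x_\tau(a)}\big|.$$
We bound $m$ by dyadic chaining, as in the Rademacher–Menshov inequality. By (2), every score in the block is reached from $z_\tau$ by moves $z_I\mapsto z_I+c_j\Delta_I$, with at most one move at each depth $j$. The score $z_{\tau+B}=G_{\tau+B}$ is reached by the move at the root. Writing $j(I)$ for the depth of $I$, Cauchy–Schwarz gives
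$$m_a^2\le H\sum_I\Big(\sqrt{x_b(z_I+c_{j(I)}\Delta_I)(a)}-\sqrt{x_b(z_I)(a)}\Big)^2.$$
Sum over $a$ and use $\|\sqrt x-\sqrt y\|_2^2\le\mathrm{KL}(x\|y)$. This yields
$$\|m\|_2^2\le HK.\tag{6}$$

It now suffices to bound the probability of a label change by $120L\|m\|_2$. This is trivial if $\|m\|_2>1/10$, so assume $\|m\|_2\le1/10$.

Put $u_a=\max_{t\in S}x_t(a)$, $w_a=\min_{t\in S}x_t(a)$ and $\omega=\sum_a(u_a-w_a)$. We have
$$u_a-w_a\le\big(\sqrt{x_\tau(a)}+m_a\big)^2-\big(\sqrt{x_\tau(a)}-m_a\big)_+^2\le4m_a\sqrt{x_\tau(a)}+m_a^2.$$
Thus $\omega\le4.1\|m\|_2\le1/2$. It follows that $1/2\le\sum_aw_a\le1$ and $\sum_au_a\le3/2$.

Fix a threshold $g\in\{0,D_0,\dots,D_J\}$, so that $1\le\kappa\le e$. Write $U_a=\sum_{a'\ne a}u_{a'}$ and $W_a=\sum_{a'\ne a}w_{a'}$. By (3) and (4),
$$\Pr(\exists t\in S:M_t(a)>g)\le\frac{u_a}{u_a+\kappa W_a},\qquad \Pr(\forall t\in S:M_t(a)>g)\ge\frac{w_a}{w_a+\kappa U_a}.$$
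Both denominators are at least $1/2$. So the indicator of $M_t(a)>g$ is non-constant on $S$ with probability at most $4\kappa(u_aU_a-w_aW_a)$. The sum of these bounds over $a$ is at most
$$4e\Big[\Big(\sum_au_a\Big)^2-\Big(\sum_aw_a\Big)^2\Big]\le10e\,\omega\le120\|m\|_2.$$
These indicators, over all experts and all $J+2\le L$ thresholds, determine the label. A union bound and (6) finish the proof. ∎

### A.2 Proof of Theorem 2

We condition on the earlier stages, which fixes $b=b_r\ge b_1$. Realize the sampling by independent uniform variables $V_s\in[0,1]$, so that round $s$ is reported when $V_s\le q_i$.

**Step 1: the cost of an epoch.** Step 1 of Algorithm 2 uses $3k$ messages. An alarm uses $2k$ messages, plus one for each elapsed round of the current block. An open round uses three. So an epoch uses at most $5k+3B\le8B$ messages apart from its sampled reports.

A stage has at most $N$ epochs and at most $NB$ sampled reports. Hence $C_r\le9NB$.

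Whether an epoch starts at $\sigma$ depends only on $\xi$ and $(V_s)_{s<\sigma}$. Given these, its expected number of sampled reports is at most $q_i2^iB\le\ell B$. If $E$ denotes the number of epochs in the stage, then
$$\mathbb E_rC_r\le(8+\ell)B\,\mathbb E_rE.\tag{7}$$

**Step 2: estimation errors.** Condition also on $\xi$. Take a block start $\sigma$ with label $(a,i)$, where $i\ne\bot$, and a round $t\in[\sigma,\sigma+2^iB)$ of the stage. Define $\hat Y_t$ from the variables $V_s$ as in Algorithm 2, whether or not an epoch starts at $\sigma$. There are at most $N^2B\le4T$ such pairs $(\sigma,t)$.

For $a'\ne a$, the error in the estimate of $Y_t(a')-Y_t(a)$ is
$$X(a')=\sum_{\sigma\le s<t}\Big(\frac{\mathbf 1\{V_s\le q_i\}}{q_i}-1\Big)c(s,t)\big(p_s(a')-p_s(a)\big).$$
It vanishes if $q_i=1$. Otherwise its terms are independent, centered, and bounded in absolute value by $2/q_i\le2D_i/\ell$. Their total variance is at most $4\cdot2^iB/q_i=4D_i^2/\ell$. For either sign and any $v\ge1/2$, Bernstein's inequality gives
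$$\Pr\big(\pm X(a')\ge vD_i\big)\le\exp\Big(-\frac{\ell v^2}{8+4v/3}\Big)\le e^{-\ell v/18}.\tag{8}$$

**Step 3: wrong predictions.** Open rounds always have $a_t=A_t$. Suppose $a_t\ne A_t$ in an epoch that started at $\sigma$. Then $a_t=a$ and no alarm was raised at $t$, although $Y_t(A_t)\ge Y_t(a)$. This forces $X(A_t)<-D_i/2$.

The expert $A_t$ is fixed given $\xi$. By (8), this event has probability at most $e^{-\ell/36}=e^{-2}T^{-4}$. Summing over the pairs $(\sigma,t)$ bounds the expected number of wrong predictions by $T^{-3}$.

**Step 4: false alarms.** Call an alarm at $t$ *false* if $t$ has the same label as the start $\sigma$ of its epoch. In that case $A_t=a$, and $d_{a'}=Y_t(a)-Y_t(a')>D_i$ for all $a'\ne a$. The alarm requires $X(a')\ge d_{a'}-D_i/2\ge d_{a'}/2$ for some $a'$.

By (8) and $D_i\le b$, this has conditional probability at most
$$\sum_{a'\ne a}e^{-(2+4\ln T)d_{a'}/D_i}\le T^{-4}\sum_{a'}e^{-2(Y_t(A_t)-Y_t(a'))/b}.$$
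Average over $\xi$ using Theorem 1(2), and sum over $(\sigma,t)$. The expected number of false alarms is at most $8T^{-3}\le1$.

**Step 5: counting epochs.** Every epoch except the last of the stage is of one of three kinds.

*(a) Its label is constant and it has an alarm.* The alarm is false, so the expected number of these epochs is at most $1$.

*(b) Its label is constant and it has no alarm.* At level $i\ne\bot$, such an epoch contains $2^iB$ rounds, all of level $i$. A given round has level $i$ with probability at most $2D_i/b$. This follows from Theorem 1(1) when $i<J$, and from $2D_J>b$ when $i=J$. The expected number of these epochs at level $i$ is therefore at most
$$\frac{NB\cdot2D_i/b}{2^iB}=\frac{2N\sqrt B}{b}\le\frac{4\sqrt T}{b_1}\le12\sqrt{\ln n}.$$
The same bound holds at level $\bot$, where the length is $B$ and the probability is at most $D_0/b$. There are at most $L$ levels.

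*(c) Its label is not constant.* Then the event of Theorem 1(3) occurs for one of its blocks. Different epochs have disjoint blocks. By Cauchy–Schwarz over the $N$ blocks, the expected number of these epochs is at most
$$120L\sqrt{HNK_r}\le60L\Big(H\sqrt{\ln n}+\frac{NK_r}{\sqrt{\ln n}}\Big).$$

Adding the last epoch and the three kinds gives
$$\mathbb E_rE\le2+12L\sqrt{\ln n}+60L\Big(H\sqrt{\ln n}+\frac{NK_r}{\sqrt{\ln n}}\Big)\le75LH\sqrt{\ln n}\Big(1+\frac{NK_r}{H\ln n}\Big).$$
Substituting into (7) completes the proof. ∎

## B Proof of Lemma 1 and Theorem 3

### B.1 Proof of Lemma 1

For a node $I$ and $c>0$, put
$$f_I(c)=\Phi_b(z_I+c\Delta_I)-\Phi_b(z_I),\qquad\psi_I(c)=\frac{f_I(c)}c.$$
The log-ratio of $x_b(z_I+c\Delta_I)(a)$ to $x_b(z_I)(a)$ is $(c\Delta_I(a)-f_I(c))/b$. Hence
$$c^2\psi_I'(c)=cf_I'(c)-f_I(c)=b\,\mathrm{KL}\big(x_b(z_I+c\Delta_I)\,\|\,x_b(z_I)\big).$$
This quantity is nondecreasing in $c$, because its derivative is $cf_I''(c)\ge0$. If $I$ has depth $j$, integrating over $[c_j,c_{j+1}]\subseteq[1,2]$ gives
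$$\psi_I(c_{j+1})\ge\psi_I(c_j)+\frac{\varepsilon b}{4H}K_I.\tag{9}$$

If $I$ has children $I'$ and $I''$, then (2) gives the exact identity
$$\psi_{I'}(c_{j+1})+\psi_{I''}(c_{j+1})=\psi_I(c_{j+1}).\tag{10}$$

At the root, $\psi(c_0)=\Phi_b(G_{\tau+B})-\Phi_b(G_\tau)$. Apply (9) and (10) alternately down the tree, ending with (9) at the leaves. This yields
$$\sum_t\psi_{\{t\}}(1+\varepsilon)\ge\Phi_b(G_{\tau+B})-\Phi_b(G_\tau)+\frac{\varepsilon b}{4H}K.$$

Finally, Hoeffding's lemma gives
$$\psi_{\{t\}}(c)=\frac bc\ln\sum_ax_t(a)e^{cp_t(a)/b}\le\langle x_t,p_t\rangle+\frac c{8b}.$$
In a padding round, both $\psi_{\{t\}}$ and $\langle x_t,p_t\rangle$ are zero. The lemma follows. ∎

### B.2 Main Proof of Theorem 3

If $T<8B\ln n$, full communication uses $3T\le12\sqrt{kT\ln n}$ messages. If $\varepsilon<1/T$, it uses at most $3/\varepsilon$. In both cases its regret is at most $\sqrt{T\ln n/2}$. It remains to analyze Algorithm 1.

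Let $\rho\le N$ be the number of stages run, and let $b_*=b_{\rho+1}$ be the final temperature.

**Communication.** By Theorem 2, $C_r\le9NB\le Q$. Hence $b_*\le2b_\rho\le4\sqrt k\,b_1$, and $\ln(b_{r+1}/b_r)\ge C_r/(2Q)$. Including the final notification,
$$C\le k+\sum_{r\le\rho}C_r\le k+2Q\ln(4\sqrt k).$$
Here $k\le NB\le3\sqrt{kT}$ and $\Gamma=O(\sqrt{\ln n}\,\log^2T\log(2k))$. This proves the communication bound.

**The payoff of one stage.** The temperature update and Theorem 2 give
$$\mathbb E_r[b_{r+1}-b_r]\le\frac{\varepsilon b_r}{16}\Big(\frac1N+\frac{K_r}{H\ln n}\Big).$$
Rearranging,
$$\frac{\varepsilon b_r}{4H}K_r\ge4\ln n\;\mathbb E_r[b_{r+1}-b_r]-\frac{\varepsilon b_r\ln n}{4N}.\tag{11}$$

Let $G^{(r)}$ be the total payoff vector before stage $r$, and let $T_r$ be the number of its rounds that are not padding. Given the earlier stages, the vectors $x_t$ of stage $r$ are deterministic by Assumption 1, and $\xi$ is fresh. So $\mathbb E_rp_t(A_t)=\langle x_t,p_t\rangle$ by Theorem 1(1).

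Combining this with Theorem 2, Lemma 1 and (11), the conditional expected payoff of stage $r$ is at least
$$\Phi_{b_r}(G^{(r+1)})-\Phi_{b_r}(G^{(r)})-\frac{(1+\varepsilon)T_r}{8b_1}+4\ln n\;\mathbb E_r[b_{r+1}-b_r]-\frac{\varepsilon b_r\ln n}{4N}-T^{-3}.\tag{12}$$

**The potential terms.** Let $a^*$ be a best expert for the whole input. The temperatures increase and $\Phi_b$ is nonincreasing in $b$. Therefore
$$\sum_{r\le\rho}\big[\Phi_{b_r}(G^{(r+1)})-\Phi_{b_r}(G^{(r)})\big]\ge\Phi_{b_\rho}(G^{(\rho+1)})\ge G^{(\rho+1)}(a^*)-b_*\ln n.\tag{13}$$

**The rounds without communication.** Such rounds exist only if $b_*\ge2\sqrt k\,b_1\ge2b_1$. Apply (1) at each site and use $T/(8b_1)=b_1\ln n$. The conditional expected regret to $a^*$ on these rounds is at most
$$k\,\frac{b_1}{\sqrt k}\ln n+\frac{T\sqrt k}{8b_1}=2\sqrt k\,b_1\ln n\le b_*\ln n\le2(b_*-b_1)\ln n.\tag{14}$$
The final expression is nonnegative, so it is also a valid bound when there are no such rounds.

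**Summation.** The event $\{r\le\rho\}$ is determined by the stages before $r$. We may therefore sum (12) over $r\le\rho$ and take expectations. Put $\delta=\mathbb E[b_*-b_1]\ge0$. Using (13), (14) and $\sum_{r\le\rho}b_r\le Nb_*$,
$$R\le\Big[(b_1+\delta)+2\delta+(1+\varepsilon)b_1-4\delta+\frac\varepsilon4(b_1+\delta)\Big]\ln n+T^{-2}.$$
The coefficient of $\delta$ is $\varepsilon/4-1<0$. Also $T^{-2}\le\varepsilon/5\le\frac34\varepsilon b_1\ln n$. Hence
$$R\le2(1+\varepsilon)\,b_1\ln n=(1+\varepsilon)\sqrt{\frac{T\ln n}2}.\qquad∎$$

## C The Proof of Theorem 4 and Theorem 5

### C.1 Proof of Theorem 4

Let $h=\min\{k,T\}$ and $m=\lfloor T/h\rfloor$. The input consists of $m$ *sweeps*, followed by zero payoffs. In sweep $i$, sites $1,\dots,h$ are active in order, and all receive the same vector $P_i$. The vectors $P_1,\dots,P_m$ are independent, and each of their coordinates has mean $1/2$.

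Fix a sweep $i$ and a site. Let $\tilde a$ be the expert that this site would choose if it received no message between the start of the sweep and its prediction. This choice depends only on the protocol's random seeds and the earlier sweeps. It is therefore independent of $P_i$, and $\mathbb EP_i(\tilde a)=1/2$.

The actual choice differs from $\tilde a$ only if the site receives a message during the sweep. A changed choice adds at most $1$ to the payoff, and each message is charged at most once. Averaging over inputs, the protocol earns at most $mh/2+\mathbb EC$. Hence some input satisfies
$$R+\mathbb EC\ge h\;\mathbb E\max_a\sum_{i=1}^m\Big(P_i(a)-\frac12\Big).\tag{15}$$

For the first claim, let $d=\min\{m,\lfloor\log_2n\rfloor\}$. Assign a string in $\{0,1\}^d$ to each expert so that every string occurs. Sweep $i$ tosses a fair bit and pays $1$ to the experts whose coordinate $i\bmod d$ equals that bit. The other experts receive $0$.

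Each coordinate is used at least $m/(2d)$ times, and the best expert follows the majority in every coordinate. By Khintchine's inequality, a sum of $v$ independent fair signs has expected absolute value at least $\sqrt{v/2}$. So the right side of (15) is at least
$$h\cdot\frac d2\sqrt{\frac m{4d}}=\frac{h\sqrt{md}}4.$$

Note that $hm\ge T/2$. If $d=m$, the bound is at least $T/8$. Otherwise $m\ge2$, so $h=k$, and $d\ge\frac12\ln n$. The bound is then at least $\sqrt{kT\ln n}/8$.

For the second claim, let all coordinates of all $P_i$ be independent fair bits. By the central limit theorem, as $m\to\infty$ the expectation in (15) is asymptotic to $\frac{\sqrt m}2\,\mathbb E\max_{a\le n}Z_a$, where the $Z_a$ are independent standard Gaussians. As $n\to\infty$, this expected maximum is asymptotic to $\sqrt{2\ln n}$ [3, Section 3.7]. Multiplying by $h=k$ gives the claim. ∎

### C.2 Proof of Theorem 5

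Use $\lfloor T/(2k)\rfloor$ pairs of sweeps, followed by zero payoffs. For each pair, choose one of the two experts uniformly and independently. The first sweep pays $1$ only to that expert, and the second pays $1$ only to the other. The two totals are then equal at the start of every pair.

In round $j$ of a first sweep, Hedge plays the chosen expert with probability
$$\frac12+\frac12\tanh\frac{j-1}{2b}.$$
The choice $\tilde a$ defined in Section C.1 equals the chosen expert with probability $1/2$. So site $j$ must receive a message during that sweep with probability at least $\frac12\tanh\frac{j-1}{2b}$. Averaged over inputs,
$$\mathbb EC\ge\Big\lfloor\frac T{2k}\Big\rfloor\sum_{j=1}^k\frac12\tanh\frac{j-1}{2b}=\Omega\big(T\min\{1,k/b\}\big).$$
Some input attains at least this average. ∎
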